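# How Far Balancing Sets Determine Bipartite Consensus: Critical Dimensions for Signed Matrix-Weighted Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A unique non-trivial balancing set (NBS) is necessary for bipartite consensus on a signed matrix-weighted network, but it is not sufficient. We ask whether it becomes sufficient when it holds by a wide enough margin. The margin is a number in $[0,1]$, defined through the degrees and spectral gaps of the scalar networks obtained by evaluating the weights in one direction. The answer depends on the dimension $d$ of the agents. A sufficient margin smaller than one exists if and only if $d\le4$. The exact threshold for $d=2$ is $2/3$. For every $d\ge5$, we construct networks with a unique NBS and margin arbitrarily close to one that fail to reach bipartite consensus. For networks without an NBS, the exact threshold for trivial consensus is $\min\{1,2d/(d+4)\}$ for all $d\ge2$. For structurally balanced networks, the threshold is below one in every dimension, but only by $2^{-\Theta(d)}$. The sufficient conditions need no definite edge.

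## 1. Introduction

On a connected signed network with scalar weights, bipartite consensus is equivalent to structural balance (Altafini, 2013). With semi-definite matrix weights, connectivity no longer prevents clustering (Trinh et al., 2018), and structural balance is neither sufficient nor necessary (Pan et al., 2019; Su et al., 2020).

Wang et al. (2022) introduced the non-trivial balancing set to recover a structural description. They proved that its uniqueness is necessary for bipartite consensus. For networks with a spanning tree of definite edges, they proved that uniqueness is also sufficient, and that the absence of an NBS gives trivial consensus. They showed by example that uniqueness can be insufficient without such a tree, and asked for further sufficient conditions based on the NBS. Wang et al. (2023) gave one, which requires node-independent semi-definite paths and independent null spaces along them. For unsigned matrix-weighted graphs, Hansen (2021) proved one half of a Cheeger inequality and showed that the other half fails.

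These negative results leave a natural repair open. Uniqueness only says that every other balancing set has positive definite total weight. One could require these weights to be large.

In this paper, we determine the dimensions in which a spectral form of this requirement works. We define a balancing margin $\mu\in[0,1]$, which bounds the weights of all balancing sets from below. The table gives the supremum of the margins at which the prediction made by the NBS can fail.

| Networks (prediction) | $d=2$ | $d=3$ | $d=4$ | $d\ge5$ |
|---|---|---|---|---|
| No NBS (trivial consensus) | $2/3$ | $6/7$ | $1$ | $1$ |
| Unique NBS (bipartite consensus) | $2/3$ | in $[3/4,7/8]$ | in $[8/9,1)$ | $1$ |

From dimension five on, bipartite consensus can therefore fail even at an asymptotically optimal margin. This is an effect of imbalance. On structurally balanced networks the supremum stays below one, although it approaches one exponentially fast in $d$.

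Notation is fixed in §2, the problem is formulated in §3, and the margin is defined in §4. The main results are proved in §5 and illustrated in §6. Open questions are listed in §7, and two technical lemmas are proved in the Appendix.

## 2. Preliminaries

### 2.1 Notation

For a vector, $|\cdot|$ is the Euclidean norm. For a non-zero positive or negative semi-definite matrix $M$, we write $\operatorname{sgn}(M)=\pm1$ and $|M|=\operatorname{sgn}(M)M$. We put $t_+=\max\{t,0\}$.

Throughout, $g$ is a standard Gaussian vector in $\mathbb R^d$. For symmetric $M$, the Gaussian fourth-moment formula reads
$$\mathbb E\big[(p^Tg)(q^Tg)\,g^TMg\big]=(p^Tq)\operatorname{tr}M+2p^TMq.\tag{1}$$

### 2.2 Graph Theory

A network $\mathcal G$ is a connected simple undirected graph on $n\ge2$ nodes. Each edge $e=\{i,j\}$ carries a non-zero symmetric $d\times d$ weight $A_e=A_{ij}=A_{ji}$, which is positive or negative semi-definite. We call the edge positive or negative accordingly. We set $A_{ij}=0$ on non-edges and assume $d\ge2$. Sums over $i,j$ run over ordered pairs.

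The degree matrix of node $i$ is $C_i=\sum_j|A_{ij}|$, and its scalar degree is $c_i=\operatorname{tr}C_i/d$. The Laplacian is $L=\operatorname{blkdiag}\{C_i\}-[A_{ij}]$. Writing $x_e^\pm=x_i\pm\operatorname{sgn}(A_e)x_j$, we have
$$x^TLx=\sum_e(x_e^-)^T|A_e|\,x_e^-.\tag{2}$$

A bipartition of the nodes is a vector $\sigma\in\{\pm1\}^n$, identified with $-\sigma$.

**Definition 1** (Wang et al., 2022). The *balancing set* $\mathcal E^b(\sigma)$ consists of the edges with $\operatorname{sgn}(A_{ij})\ne\sigma_i\sigma_j$. Its *null space* is the null space of its total weight $\sum_{e\in\mathcal E^b(\sigma)}|A_e|$. It is an *NBS* if this space is non-zero. The NBS is *unique* if exactly one bipartition has this property.

The network is *structurally balanced* if some balancing set is empty. That set is an NBS with null space $\mathbb R^d$.

## 3. Problem Formulation and Motivation

The agents have states $x_i\in\mathbb R^d$ and follow $\dot x=-Lx$. The state converges to the orthogonal projection of $x(0)$ onto $\operatorname{null}(L)$. The network reaches *trivial consensus* if $\operatorname{null}(L)=\{0\}$. It reaches *bipartite consensus* if $\operatorname{null}(L)=\sigma\otimes U$ for a bipartition $\sigma$ and a subspace $U\neq\{0\}$.

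By (2), $\sigma\otimes v$ is an equilibrium exactly when $v$ lies in the null space of $\mathcal E^b(\sigma)$. This is Theorem 1 of Wang et al. (2022).

We consider networks with at most one NBS. If there is one, with bipartition $\sigma$, we apply the gauge transformation $x_i\mapsto\sigma_ix_i$, $A_{ij}\mapsto\sigma_i\sigma_jA_{ij}$. The NBS then consists of the negative edges, and we denote its null space by $W$. If there is no NBS, we put $W=\{0\}$.

Let $s=\dim W$, and let $\Pi$ be the orthogonal projection onto $W$. In both cases, the prediction made by the NBS is
$$\operatorname{null}(L)=\mathbf 1\otimes W.\tag{3}$$
This is equivalent to bipartite consensus when $s\ge1$, and to trivial consensus when $s=0$.

**Example 1.** Let $u_1,u_2,u_3\in\mathbb R^2$ be unit vectors at mutual angles of $120^\circ$. Divide six agents into three pairs. Give the edge inside pair $a$ the weight $u_au_a^T$. Give each of the four edges between pairs $a$ and $b$ the weight $2u_ku_k^T$, where $k$ is the third index.

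Since $u_k\perp u_a-u_b$, placing pair $a$ at $u_a$ gives an equilibrium with three clusters. Yet the NBS of this network is unique, as Example 2 will show. Among all networks with $d=2$ that violate (3), it turns out to have the largest margin.

## 4. Balancing Margin of Matrix-weighted Networks

Scaling all weights by a positive constant changes neither the NBS nor $\operatorname{null}(L)$. Except in explicit constructions, we scale so that $\sum_ic_i=1$. For $y,z\in\mathbb R^n$, put
$$\langle y,z\rangle=\sum_ic_iy_iz_i,\qquad\|y\|^2=\langle y,y\rangle,\qquad\bar y=\langle y,\mathbf 1\rangle.$$
For a state $x$, put $\|x\|^2=\sum_ic_i|x_i|^2$ and $\bar x=\sum_ic_ix_i$.

Each $v\in\mathbb R^d$ defines a scalar signed network with adjacency matrix and Laplacian
$$A(v)=[v^TA_{ij}v],\qquad L(v)=\operatorname{diag}\{v^TC_iv\}-A(v).$$

**Definition 2** (Balancing margin). The *margin* of a network with at most one NBS is the largest $\mu$ such that, for all $i$, $y$ and $v$,
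$$C_i\succeq\mu c_iI,\qquad y^TL(v)y\ge\mu\big(\|y\|^2|v|^2-\bar y^2|\Pi v|^2\big).\tag{4}$$

The last bracket is the squared distance from $y\otimes v$ to $\mathbf 1\otimes W$. Taking traces in the first inequality gives $\mu\le1$. For a structurally balanced network with $C_i=c_iI$, the margin is the least normalized spectral gap of the scalar networks, capped at one.

**Lemma 1.** *In any network, let $W$ be a subspace annihilated by all negative weights, and suppose that (4) holds with $\mu>0$. Then every bipartition satisfies*
$$\sum_{e\in\mathcal E^b(\sigma)}|A_e|\succeq\frac\mu4\big(I-\bar\sigma^2\Pi\big).\tag{5}$$
*If $W=\{0\}$, there is no NBS. Otherwise the NBS is unique and has null space $W$.*

*Proof.* Take $y=\sigma$ in (4) and use (2) to obtain (5). If $\sigma\ne\pm\mathbf 1$, then $|\bar\sigma|<1$, so the right side is positive definite. If $\sigma=\mathbf 1$, the right side has null space $W$, and the left side annihilates $W$. ∎

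**Remark 1.** For a uniformly random $\sigma$, the two sides of (5) have mean traces $d/4$ and $\frac\mu4(d-s\sum_ic_i^2)$. Hence $\mu=1$ is also the best possible constant in (5) alone, in the limit $\max_ic_i\to0$.

In our constructions the weights are unscaled and all scalar degrees have a common value $c$. Then (4) holds with $\mu=\lambda/c$ exactly when
$$C_i\succeq\lambda I,\qquad y^TL(v)y\ge\lambda\Big(|y|^2|v|^2-\tfrac1n(\mathbf 1^Ty)^2|\Pi v|^2\Big).\tag{6}$$

**Example 2.** In Example 1, $\Pi=I$, $C_i=6I-3u_au_a^T$ on pair $a$, and $c=9/2$. For a unit vector $v$, put $p_a=(u_a^Tv)^2$. Then $\sum_ap_a=3/2$ and $\sum_{a<b}p_ap_b=9/16$.

On vectors that are constant on each pair, $L(v)$ acts as the Laplacian of a triangle with weights $4p_a$. Its eigenvalues there are $0,3,9$. The other three eigenvalues are $6-2p_a\ge4$. The best constant in (6) is therefore $\lambda=3$. The NBS is unique, and the margin is $2/3$.

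**Definition 3** (Thresholds). Let $\theta_d$ be the supremum of the margins of networks in dimension $d$ that have a unique NBS and violate (3). Define $\theta_d^{\,0}$ in the same way for networks with no NBS, and $\theta_d^{\rm sb}$ for structurally balanced networks with a unique NBS.

## 5. Main Results

### 5.1 General Networks

Put $\delta=d(1-\mu)$. Since $\operatorname{tr}C_i=dc_i$, condition (4) gives
$$\mu c_iI\preceq C_i\preceq(\mu+\delta)c_iI,\qquad y^TA(v)y\le\big(\bar y^2+\delta\|y\|^2\big)|v|^2.\tag{7}$$

Call a state $x$ *transversal* if $\|x\|=1$ and $\bar x\perp W$. Since $\mathbf 1\otimes W\subseteq\operatorname{null}(L)$, condition (3) fails exactly when there is a transversal equilibrium. For each edge, define
$$B_e=(\operatorname{tr}|A_e|)I-|A_e|\succeq0.$$
The next two lemmas are proved in the Appendix.

**Lemma 2.** *Every transversal state satisfies*
$$\sum_e(x_e^+)^TB_e\,x_e^+\ge2\mu s\,(|\bar x|-\delta/2)_+^2.$$

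**Lemma 3.** *Let $G\succeq0$ have trace one and range in $W$. Let $f_1,\dots,f_n\in\mathbb R^d$ and $\Gamma=\sum_ic_if_if_i^T$. Then*
$$\sum_{i,j}\operatorname{tr}(A_{ij}G)\,f_i^Tf_j\ge-\tfrac43\,(1+5^d\delta)\,\lambda_{\max}(\Gamma).$$

The margin controls only states of the form $y\otimes v$. Averaging over such states gives a bound for all states.

**Theorem 1.** *Let $\mathcal G$ have at most one NBS and margin $\mu$. Put $\beta=0$ if $s\in\{0,d-1,d\}$, and $\beta=s\delta^2/2$ otherwise. Then every transversal state satisfies*
$$x^TLx\ge\Lambda:=\frac{(d+4)\mu-2d-\beta}{3}.$$
*In particular, (3) holds in each of the following cases:*

1. *$d=2$ and $\mu>2/3$;*
2. *$d=3$, $s\ne1$ and $\mu>6/7$;*
3. *$d=3$ and $\mu\ge7/8$.*

*Proof.* Apply (4) with $v=g$ and $y_i=x_i^Tg$, and take expectations. By (1), (2) and $\Pi\bar x=0$,
$$3x^TLx+T\ge\mu(d+2)-\mu s|\bar x|^2,\qquad T:=\sum_e(x_e^-)^TB_e\,x_e^-.\tag{8}$$
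For any state, the parallelogram law and (4) give
$$T+\sum_e(x_e^+)^TB_e\,x_e^+=2\sum_ix_i^T(dc_iI-C_i)x_i\le2(d-\mu)\|x\|^2.\tag{9}$$
Combining (8), (9) and Lemma 2, we obtain
$$3x^TLx\ge(d+4)\mu-2d-\mu s\Big(|\bar x|^2-2(|\bar x|-\delta/2)_+^2\Big).\tag{10}$$
The bracket is at most $\delta^2/2$, which proves the bound with $\beta=s\delta^2/2$. The last term vanishes if $s=0$. It also vanishes if $s=d$, since then $\bar x=0$.

Let $s=d-1$. Every negative weight is a multiple of the projection onto the line $W^\perp$, and this line contains $\bar x$. Thus $B_e\bar x=0$ on negative edges, so $T$ is unchanged when every $x_i$ is replaced by $x_i-\bar x$. Applying (9) to the shifted state gives $T\le2(d-\mu)(1-|\bar x|^2)$. Since $2(d-\mu)\ge\mu s$, inequality (8) gives the bound with $\beta=0$.

In cases 1 and 2, we have $\beta=0$ and $\Lambda>0$. In case 3 with $s=1$, we have $3\Lambda\ge\frac18-\frac9{128}>0$. ∎

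**Remark 2.** If $\Lambda>0$, the theorem also shows that the Euclidean distance from $x(t)$ to $\mathbf 1\otimes W$ decays at rate at least $\Lambda\min_ic_i$.

### 5.2 Counterexamples and the Critical Dimensions

A quadratic form can be large on all product vectors and still vanish elsewhere, as is familiar from the study of biquadratic forms (Choi, 1975). The following construction realizes this with a network Laplacian.

**Theorem 2.** *Let $0\le s\le d-2$ and $\varepsilon>0$. There is a network in dimension $d$ that violates (3) and has margin at least*
$$\min\Big\{1,\frac{2d}{d+s+4}\Big\}-\varepsilon.$$
*It has no NBS if $s=0$. Otherwise it has a unique NBS, with an $s$-dimensional null space.*

*Proof.* Fix a subspace $W$ of dimension $s$. Put $r=d-s$ and $Z=I-\Pi$, and let $e_1,\dots,e_r$ be an orthonormal basis of $W^\perp$. Define
$$\kappa=\frac{(4-r)_+}{2(r-1)},\qquad\ell=\kappa+\frac{r-2}{r-1}>0.$$
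These constants satisfy
$$\frac1{r-1}+\ell=1+\kappa,\qquad\frac2{r-1}-\ell\le\kappa.\tag{11}$$
Let $N=4^k$ and $H=(\mathbf 1_4\mathbf 1_4^T-2I_4)^{\otimes k}$. This symmetric matrix has entries $\pm1$. Its operator norm and all its row sums equal $\sqrt N$.

The nodes are the pairs $(a,p)$ with $1\le a\le r$ and $1\le p\le N$. The weight between distinct nodes $(a,p)$ and $(b,q)$ is
$$\begin{cases}\dfrac{H_{pq}(e_a+H_{pq}e_b)(e_a+H_{pq}e_b)^T+(1+H_{pq})\Pi}{(r-1)N},&a\ne b,\\[3mm]-\dfrac\ell N\,(Z-e_ae_a^T),&a=b.\end{cases}$$
Every weight is semi-definite, and the negative ones annihilate $W$.

The state $x_{(a,p)}=e_a$ is an equilibrium. Indeed, between groups $x_e^-=e_a-H_{pq}e_b$, and within a group $x_e^-=2e_a$. In both cases $A_ex_e^-=0$.

It remains to verify (6). Below, $o(1)$ refers to $N\to\infty$ and is uniform in $y$ and $v$. By (11),
$$C_{(a,p)}=I+\kappa(Z-e_ae_a^T)+o(1).$$
All scalar degrees are equal, with value $c=1+(4-r)_+/(2d)+o(1)$.

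Every weight is block diagonal with respect to $W^\perp\oplus W$. Hence
$$L(v)=L(Zv)+|\Pi v|^2L_+,$$
where $L_+$ is the scalar Laplacian with weights $(1+H_{pq})/((r-1)N)$ between groups.

Put $v_a=e_a^Tv$ and $z_a=N^{-1/2}\sum_py_{(a,p)}$. Between groups, the entries of $A(Zv)$ are $\big(2v_av_b+H_{pq}(v_a^2+v_b^2)\big)/((r-1)N)$. The terms containing $H$ form a matrix of norm $o(1)|Zv|^2$. Up to an error $o(1)|y|^2|Zv|^2$, we therefore have
$$y^TA(Zv)y=\frac2{r-1}\sum_{a\ne b}z_az_bv_av_b-\ell\sum_{a\ne b}z_a^2v_b^2\le\kappa\sum_{a\ne b}z_a^2v_b^2.$$
The sums run over ordered pairs, and we used $2z_az_bv_av_b\le z_a^2v_b^2+z_b^2v_a^2$ and (11). Up to an error of the same order, the degree part of $y^TL(Zv)y$ is
$$|y|^2|Zv|^2+\kappa\sum_{a\ne b}\Big(\sum_py_{(a,p)}^2\Big)v_b^2.$$
Since $z_a^2\le\sum_py_{(a,p)}^2$, it follows that
$$y^TL(Zv)y\ge(1-o(1))\,|y|^2|Zv|^2.$$

Finally, $L_+\mathbf 1=0$. If $\mathbf 1^Ty=0$, then $\sum_{a\ne b}z_az_b\le0$, and so
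$$y^TL_+y=|y|^2-\frac1{r-1}\sum_{a\ne b}z_az_b+o(1)|y|^2\ge(1-o(1))|y|^2.$$
Thus (6) holds with $\lambda=1-o(1)$. Lemma 1 gives the assertions about the NBS, and $\lambda/c\to\min\{1,2d/(d+s+4)\}$. ∎

With a unique NBS, this construction reaches margins near one when $d\ge5$. Theorem 1 excludes such margins when $d\le3$. To settle $d=4$, we study the case of equality in the averaging argument.

**Theorem 3.** *For every $d\ge2$,*
$$\theta_d^{\,0}=\min\Big\{1,\frac{2d}{d+4}\Big\}.$$
*For networks with a unique NBS,*
$$\theta_2=\tfrac23,\qquad\tfrac34\le\theta_3\le\tfrac78,\qquad\tfrac89\le\theta_4<1,\qquad\theta_d=1\quad(d\ge5).$$

*Proof.* Everything except $\theta_4<1$ follows from Theorem 1, Example 2, and Theorem 2 with $s=0$ or $s=1$.

Suppose that $\theta_4=1$. Take a sequence of networks with $d=4$, $s\ge1$ and $\mu\to1$. In each, choose a transversal equilibrium $x$ and a unit vector $w\in W$. By (7), $C_i/c_i\to I$ uniformly in $i$. By (10), $\bar x\to0$. Define
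$$\Sigma=\sum_ic_ix_ix_i^T,\qquad Q(u,v)=\sum_{i,j}(u^Tx_i)(u^Tx_j)\,v^TA_{ij}v.$$
We have $\operatorname{tr}\Sigma=1$ and $|Q(u,v)|\le\sum_i(u^Tx_i)^2v^TC_iv\le4|u|^2|v|^2$. Pass to a subsequence along which $\Sigma$, $w$ and the coefficients of $Q$ converge. Denote the limits by $\Sigma_*$, $w_*$ and $Q_*$. By (7), $Q_*\le0$ everywhere.

*Step 1: the second moment is isotropic.* Fix $G\succ0$, and put
$$B^G_{ij}=\operatorname{tr}(|A_{ij}|G)\,G^{-1}-|A_{ij}|.$$
This matrix is positive semi-definite, as one sees by multiplying it on both sides by $G^{1/2}$. The equilibrium equation is $\sum_jA_{ij}x_j=C_ix_i$. Together with (1), it gives
$$\begin{aligned}\mathbb E\,Q(G^{-1/2}g,G^{1/2}g)&=3\sum_{i,j}x_i^TA_{ij}x_j+\sum_{i,j}\operatorname{sgn}(A_{ij})\,x_i^TB^G_{ij}x_j\\&\ge3\sum_ix_i^TC_ix_i-\sum_{i,j}x_i^TB^G_{ij}x_i\\&=4\sum_ix_i^TC_ix_i-\sum_i\operatorname{tr}(C_iG)\,x_i^TG^{-1}x_i.\end{aligned}$$
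In the limit,
$$0\ge\mathbb E\,Q_*(G^{-1/2}g,G^{1/2}g)\ge4-\operatorname{tr}G\,\operatorname{tr}(G^{-1}\Sigma_*).$$
Taking $G=I$ shows that $Q_*(v,v)=0$ for all $v$. Taking $G=(\Sigma_*+tI)^{1/2}$ and $t\downarrow0$ gives $(\operatorname{tr}\Sigma_*^{1/2})^2\ge4$. Since $\operatorname{tr}\Sigma_*=1$, equality holds in the Cauchy–Schwarz inequality, and $\Sigma_*=I/4$.

*Step 2: $Q_*$ is symmetric.* The negative semi-definite form $Q_*(\cdot,v)$ vanishes at $v$, so $Q_*(u+tv,v)=Q_*(u,v)$ for all $t$. Likewise $Q_*(u,v+tu)=Q_*(u,v)$. Therefore
$$Q_*(u,v)=Q_*(u+v,v)=Q_*(u+v,-u)=Q_*(v,-u)=Q_*(v,u).$$

*Step 3: the direction $w$.* Let $e_1,\dots,e_4$ be the standard basis. Differentiating and using the equilibrium equation gives
$$\sum_a\frac{\partial^2}{\partial v_a^2}Q(v,v)=2\sum_aQ(e_a,v)+2\sum_aQ(v,e_a)+8\sum_i(v^Tx_i)(v^TC_ix_i).$$
In the limit, the left side vanishes and the last term becomes $2|v|^2$. By Step 2,
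$$\sum_aQ_*(e_a,w_*)=-\tfrac12.$$
Now apply Lemma 3 with $G=ww^T$ and $f_i=x_i$. In the limit, it shows that the same sum is at least $-\frac43\lambda_{\max}(\Sigma_*)=-\frac13$. This is a contradiction. ∎

The negative result can be stated in terms of balancing sets alone.

**Corollary 1.** *For every $d\ge5$ and $0<\varepsilon<1$, there is a network with a unique NBS that satisfies (5) with $\mu=1-\varepsilon$ for all bipartitions, but whose steady state is not of the form $\sigma\otimes v$ for almost every initial state.*

*Proof.* Apply Theorem 2 with $s=1$, and then Lemma 1. All equilibria of the form $\sigma\otimes v$ lie in $\mathbf 1\otimes W$, which is a proper subspace of $\operatorname{null}(L)$. ∎

### 5.3 Structurally Balanced Networks

The networks of Theorem 2 contain negative cliques. Without imbalance there is no critical dimension, but the required margin is exponentially close to one. The example below has the position vectors of its nodes as an equilibrium, a feature borrowed from bearing Laplacians (Zhao and Zelazo, 2016).

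**Theorem 4.** *There is an absolute constant $K$ such that, for all $d\ge2$,*
$$\frac1{3d\,5^d}\le1-\theta_d^{\rm sb}\le Kd\,e^{-d/18}.$$

*Proof.* (Lower bound) Here $W=\mathbb R^d$. Let $x$ be a transversal equilibrium, so that $\bar x=0$. Put $\Sigma=\sum_ic_ix_ix_i^T$, and let $f_i=\Sigma^{-1/2}x_i$, with the inverse taken on the range of $\Sigma$. Then $\Gamma=\sum_ic_if_if_i^T$ is the projection onto that range.

Take $y_i=f_i^Tg$ and $v=\Sigma^{1/2}g$. By (1), the equilibrium equation and Lemma 3,
$$\mathbb E\,y^TA(v)y=\sum_{i,j}\operatorname{tr}(A_{ij}\Sigma)f_i^Tf_j+2\sum_ix_i^TC_ix_i\ge-\tfrac43(1+5^d\delta)+2\mu.$$
By (7), the left side is at most $\delta\,\mathbb E[|g|^2g^T\Sigma g]=\delta(d+2)$. Since $\mu=1-\delta/d$,
$$\tfrac23\le\delta\Big(\tfrac2d+d+2+\tfrac43\,5^d\Big)\le2\cdot5^d\,\delta.$$
Hence $1-\mu\ge1/(3d\,5^d)$.

(Upper bound) By enlarging $K$, we may assume that $d$ is large. The nodes are the $n=2^d$ unit vectors in $\{\pm d^{-1/2}\}^d$. For nodes $p,q$, write $t=p^Tq$. Expectations below are over a uniform $q$, with $p$ fixed.

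Put $m_k=\mathbb E\,t^k\ge0$ and $\rho=\Pr(|t|>1/3)$. Hoeffding's inequality gives $\rho\le2e^{-d/18}$. Define
$$\alpha(t)=1-2\sum_{k=1}^dt^k,\qquad\eta=4\sum_{k=2}^{d+1}m_k.$$
Splitting the expectation at $|t|=1/3$ gives $\eta\le6/d+4d\rho\le1/2$. For all $p,q$, put
$$M_{pq}=\alpha(t)\big[(1-t)I+pq^T+qp^T\big]+\eta\,(p+q)(p+q)^T.$$
The network has weight $M_{pq}/n$ when $|t|\le1/3$, and has no other edges.

On an edge, $\alpha(t)>0$. The bracket has eigenvalue $0$ on $p-q$, eigenvalue $2$ on $p+q$, and eigenvalue $1-t$ on their orthogonal complement. Thus every weight is positive semi-definite and annihilates $p-q$. The network is structurally balanced, and $x_p=p$ is an equilibrium outside $\mathbf 1\otimes\mathbb R^d$.

We first study the full array $M_{pq}$, including its diagonal. We have
$$(1-t)\alpha(t)=1-3t+2t^{d+1}.$$
The coordinate products $p_jq_j$ are exchangeable, so $\mathbb E[t^kq]=m_{k+1}p$. By the choice of $\eta$, the multiples of $pp^T$ cancel in the mean:
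$$\mathbb E\,M_{pq}=\gamma I,\qquad\gamma=1+2m_{d+1}+\eta/d\ge1.$$

For a unit vector $v$, put $a_p=p^Tv$. Then
$$v^TM_{pq}v=\big[1+\eta(a_p^2+a_q^2)\big]-\big[3t-(2+2\eta)a_pa_q\big]-4a_pa_q\sum_{k=1}^dt^k+2t^{d+1}.$$
Regard each term as an $n\times n$ matrix indexed by $p,q$.

- The first bracket has zero quadratic form on $\mathbf 1^\perp$.
- The second bracket is positive semi-definite, because $t-a_pa_q$ is a Gram matrix and $2+2\eta\le3$.
- Each matrix $a_pa_qt^k$ is positive semi-definite, by the Schur product theorem.
- The last term has absolute row sums at most $n\zeta$, where $\zeta=2(3^{-d-1}+\rho)$.

It follows that
$$\frac1n\sum_{p,q}y_py_q\,v^TM_{pq}v\le\zeta|y|^2\qquad\text{whenever }\mathbf 1^Ty=0.$$

Every $M_{pq}$ has operator norm at most $4d+4$. Discarding the pairs with $|t|>1/3$ therefore changes each degree matrix, and each $A(v)$, by at most $\xi=(4d+4)\rho$ in operator norm. So (6) holds with $\Pi=I$ and $\lambda=\gamma-2\xi-\zeta$.

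By symmetry all scalar degrees are equal, and $c\le\gamma+\xi$. The NBS is unique by Lemma 1, and the margin is at least $\lambda/c\ge1-3\xi-\zeta=1-O(de^{-d/18})$. ∎

## 6. Numerical Example

We apply Theorem 1 to an imbalanced network in which every weight has rank one. The 25 agents are the points of $\mathbb F_5^2$, and all pairs are joined. Divide the six lines through the origin into three classes of two. An edge $\{p,q\}$ belongs to the class of the line containing $p-q$. With $u_1,u_2,u_3$ as in Example 1, give the three classes the weights
$$u_1u_1^T,\qquad u_2u_2^T,\qquad-u_3u_3^T.$$
Then $C_i=12I$, and the negative weights annihilate $W=u_3^\perp$.

The characters of $\mathbb F_5^2$ diagonalize the adjacency matrices of all three classes. A non-trivial character has eigenvalue $3$ for one class and $-2$ for the other two. For a unit vector $v$, put $p_a=(u_a^Tv)^2$. By symmetry between the first two classes, the eigenvalues of $A(v)$ on $\mathbf 1^\perp$ are at most
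$$\max_{|v|=1}\,(3p_1-2p_2+2p_3)=\frac{3+\sqrt{21}}2.$$
On $\mathbf 1$, the matrix $L(v)$ has eigenvalue $16p_3=16(1-|\Pi v|^2)$.

By (6) and Lemma 1, the 100 negative edges form the unique NBS, and
$$\mu=\frac{21-\sqrt{21}}{24}\approx0.684>\frac23.$$
Theorem 1 shows that all agents converge to a common point of $u_3^\perp$. The network has no definite edge, and paths between two agents can share intermediate nodes. Thus neither the spanning-tree condition of Wang et al. (2022) nor the condition of Wang et al. (2023) applies.

## 7. Concluding Remarks

A sufficiently large balancing margin can replace the definite spanning tree in the NBS criterion for bipartite consensus exactly when $d\le4$. For trivial consensus, it can do so exactly when $d\le3$. On structurally balanced networks it can do so in every dimension, at a threshold exponentially close to one.

We have not determined the exact values of $\theta_3$ and $\theta_4$, and our proof that $\theta_4<1$ gives no explicit gap. The exact exponential rate of $1-\theta_d^{\rm sb}$ also remains open.

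## Appendix

**1. Proof of Lemma 2.** We may assume that $\bar x\ne0$. Put $u=\bar x/|\bar x|$ and $h=\delta/2$. Write each $|A_e|$ as a sum of matrices $aa^T$, so that
$$z^TB_ez=\sum_a\big(|a|^2|z|^2-(a^Tz)^2\big).$$
Choose an orthonormal basis of $\mathbb R^d$ that contains $u$ and a basis of $W$. By Lagrange's identity, the sum in the lemma is at least the sum, over the $s$ basis vectors $w\in W$, of
$$R_w=\sum_{e,a}\Big((a^Tw)(u^Tx_e^+)-(a^Tu)(w^Tx_e^+)\Big)^2.$$

Apply the Cauchy–Schwarz inequality with coefficients $a^Tw$, which vanish on negative edges. This gives
$$R_w\ge\frac{b^2}{\frac12\sum_iw^TC_iw}\ge\frac{2b^2}{\mu+2h},\qquad b=\sum_i(C_iw)^T\big((u^Tx_i)w-(w^Tx_i)u\big).$$
By (7), $C_i$ differs from $(\mu+h)c_iI$ by at most $hc_i$ in operator norm. Also $\sum_ic_i|x_i|\le1$, and $\mu+h\ge1$ because $d\ge2$. Hence
$$b\ge(\mu+h)|\bar x|-h\ge(\mu+h)(|\bar x|-h).$$
Since $(\mu+h)^2\ge\mu(\mu+2h)$, we obtain $R_w\ge2\mu(|\bar x|-h)_+^2$. ∎

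**2. Proof of Lemma 3.** The lemma limits the negative spectrum of a non-negative matrix in terms of its positive spectrum. Related comparisons appear in Buhai et al. (2025) and Ding et al. (2026). We group nodes by their direction in a spectral embedding, as in Lee et al. (2014).

The matrix $P=[\operatorname{tr}(A_{ij}G)]$ is a convex combination of matrices $A(w)$ with unit $w\in W$, so its entries are non-negative. Define an operator $M$, self-adjoint for $\langle\cdot,\cdot\rangle$, by
$$\langle y,My\rangle=\bar y^2+\delta\|y\|^2-y^TPy.$$
It is positive semi-definite by (7). Let $\lambda_1,\dots,\lambda_r$ be its $r=\min\{d,n\}$ largest eigenvalues, with orthonormal eigenvectors $\phi_k$. Put $\tau=\sum_k\lambda_k$.

Let $f^1,\dots,f^d\in\mathbb R^n$ be the coordinate functions of $i\mapsto f_i$. The operator $\sum_k\langle f^k,\cdot\rangle f^k$ is positive semi-definite, with rank at most $r$ and norm $\lambda_{\max}(\Gamma)$. By Ky Fan's inequality,
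$$-\sum_{i,j}P_{ij}f_i^Tf_j\le\sum_k\langle f^k,Mf^k\rangle\le\tau\,\lambda_{\max}(\Gamma).$$
It remains to bound $\tau$.

Put $F(i)=(\sqrt{\lambda_k}\,\phi_k(i))_{k\le r}$, so that $\sum_ic_i|F(i)|^2=\tau$. Take a $\frac12$-net of the unit sphere in $\mathbb R^r$ with at most $5^d$ points. Assign to each $i$ a net point $u(i)$ such that
$$\big|F(i)-|F(i)|\,u(i)\big|\le\tfrac12|F(i)|.$$
For a net point $u$, let $h_u(i)=|F(i)|$ if $u(i)=u$, and let $h_u(i)=0$ otherwise. These functions are non-negative and have disjoint supports. Let $R$ be the orthogonal projection onto their span.

The coordinates of $i\mapsto|F(i)|u(i)$ lie in this span. They approximate the coordinates of $F$ with total squared error at most $\tau/4$. Therefore
$$\operatorname{tr}(RM)\ge\sum_k\lambda_k\|R\phi_k\|^2\ge\tfrac34\tau.$$
Now normalize the non-zero $h_u$ to an orthonormal family $\hat h_u$. Since $\hat h_u^TP\hat h_u\ge0$, Bessel's inequality gives
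$$\operatorname{tr}(RM)=\sum_u\langle\hat h_u,M\hat h_u\rangle\le\sum_u\big(\langle\hat h_u,\mathbf 1\rangle^2+\delta\big)\le1+5^d\delta.$$
Thus $\tau\le\frac43(1+5^d\delta)$. ∎
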